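# The Optimal Linear Rate of Proximal Point Methods: The Strongly Quasar-Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best linear rate at which a lower semicontinuous, strongly quasar-convex function can be minimized through its proximity operator. For all values of the two moduli and of the proximal parameter, we identify a number $\rho\in\,]0,1[$ such that: (i) a randomized proximal point algorithm, which solves one subproblem per iteration and uses no function values, converges with factor $\rho$; (ii) no deterministic or randomized method based on the same subproblem has a smaller dimension-free factor. The number $\rho$ is always smaller than the square of the factor obtained by de Brito, Lara and Liu. The upper and lower complexity bounds have the same coefficient of $\ln(\varepsilon^{-1})$.

## 1 Introduction

Let $K\subset\mathbb R^n$ be closed and convex, and let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) and finite on $K$. A classical approach to the problem
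$$\min_{x\in K}h(x)$$
is the Proximal Point Algorithm (PPA) [15]. It takes $x^{k+1}\in{\rm Prox}_{\beta_kh}(K,x^k)$, where
$${\rm Prox}_{\beta h}(K,y):=\operatorname*{argmin}_{x\in K}\Big\{h(x)+\frac1{2\beta}\|x-y\|^2\Big\}.\tag{1}$$

Suppose that $h$ is $(\kappa,\gamma)$-strongly quasar-convex and that $\beta_k\ge\beta>0$. Put
$$\mu:=\frac{\kappa\gamma}{2-\kappa},\qquad b:=\beta\mu .$$
De Brito, Lara and Liu [2, Theorem 18] proved that PPA converges linearly with factor
$$\Big(1+\kappa\beta\gamma+\frac{\kappa^2\beta\gamma}{2-\kappa}\Big)^{-1/2}=\frac1{\sqrt{1+2b}}.\tag{2}$$
Later work treats star quasiconvex functions [11], high-order and inexact subproblems [1, 9], and weakly quasar-convex functions [10]. There is little room to improve (2) for PPA itself: the function $\frac\mu2\|x\|^2$ belongs to the class, and on it PPA with $\beta_k\equiv\beta$ contracts by exactly $(1+b)^{-1}$.

Faster methods exist under further assumptions. For convex functions, PPA is accelerated by moving the center of the subproblem [7]. For smooth quasar-convex functions, acceleration was obtained with line searches [8], with random momentum [17], and with an inexact proximal scheme whose subproblems are strongly convex [12]. Exactly optimal rates are known for smooth strongly convex functions [4, 16], for monotone operators [14], and under a restricted secant inequality with an upper error bound [6]. To our knowledge, the optimal rate in the setting of [2] was unknown even for $\kappa=1$. In that setting $h$ may be discontinuous and (1) may have several solutions.

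**Our Contribution.** We show that the optimal factor is the number $\rho=\rho(\kappa,b)>0$ given by
$$\rho^2:=\inf_{m>0,\ 0<\tau\le1}\ \max\left\{\frac m{m+\kappa}\Big(\frac\tau{1+b}\Big)^{\kappa},\ \frac{1+m(m+2)(1-\tau)^2}{(1+(m+2)b)^2}\right\}.\tag{3}$$
First, under the hypotheses of [2, Theorem 18], we give an algorithm that converges with factor $\rho$, in mean square and almost surely (Theorem 7). Second, we prove that no method based on ${\rm Prox}_{\beta h}$ does better (Theorem 8). The minimax relative error $\mathcal R_N$ after $N$ subproblems therefore satisfies
$$\rho^N\le\mathcal R_N\le e^3\rho^{N-1}$$
for all $N$, $\kappa$, $\gamma$ and $\beta$. Third, we show that $\rho<(1+2b)^{-1}$ and $\rho\le(1+\sqrt{\kappa b/3})^{-1}$ (Proposition 5). Thus the exponent in (2) is always more than doubled, and the gain is unbounded as $b\downarrow0$.

Several tools come from earlier work. A random point on a segment replaces convexity along that segment in the continuized method [5, 17] and in [19]. The Moreau envelope of a quasar-convex function is used in [12]. Our potential function is of the type used in [16]. The lower bound follows the strategy of hiding a chain of coordinates by a random embedding [3, 18]. The exact rate needs two further ingredients: a contraction $\tau$ of the segment, and a chain on which the resulting estimate is tight.

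Section 2 recalls the definitions. Section 3 studies $\rho$ and proves a one-step estimate. Section 4 presents the algorithm and the main theorems. Section 5 constructs the worst-case functions, and Section 6 concludes.

## 2 Preliminaries and Basic Definitions

The norm is Euclidean, and we omit $K$ from (1) when $K=\mathbb R^n$. The Moreau envelope of $g$ is $M_\alpha g(y):=\inf_x\{g(x)+\frac1{2\alpha}\|x-y\|^2\}$. Unless stated otherwise, $\kappa\in\,]0,1]$ and $\gamma>0$.

**Definition 1** ([2, 8]). The function $h$ is $(\kappa,\gamma)$-strongly quasar-convex on $K$ with respect to $\bar x\in{\rm argmin}_K\,h$ if, for all $x\in K$ and $\lambda\in[0,1]$,
$$h(\lambda\bar x+(1-\lambda)x)\le\kappa\lambda h(\bar x)+(1-\kappa\lambda)h(x)-\lambda\Big(1-\frac\lambda{2-\kappa}\Big)\frac{\kappa\gamma}2\|x-\bar x\|^2 .$$

For such an lsc function, the sets (1) are nonempty and compact [2, Corollary 13]. Define
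$$\psi(x):=h(x)-h(\bar x)-\frac\mu2\|x-\bar x\|^2\quad(x\in K),$$
and $\psi:=+\infty$ outside $K$. We call a function $f$ with values in $[0,+\infty]$ *$\kappa$-subhomogeneous at $\bar x$* if $f(\bar x)=0$ and $f(\bar x+t(x-\bar x))\le t^\kappa f(x)$ for all $x$ and all $t\in\,]0,1]$.

The next characterization is contained in [13, Theorem 11], and its differentiable version goes back to [8]. We include a short proof.

**Lemma 2.** *Let $\bar x\in K$. Then $h$ is $(\kappa,\gamma)$-strongly quasar-convex on $K$ with respect to $\bar x$ if and only if $\psi$ is $\kappa$-subhomogeneous at $\bar x$.*

*Proof.* Take $\bar x=0$. The inequality in Definition 1 is equivalent to $\psi((1-\lambda)x)\le(1-\kappa\lambda)\psi(x)$. Applying it $j$ times with $1-\lambda=t^{1/j}$ and letting $j\to\infty$ gives $\psi(tx)\le t^\kappa\psi(x)$. Since $0$ minimizes $h$, it follows that $\psi(x)\ge-\frac\mu2t^{2-\kappa}\|x\|^2$. Letting $t\downarrow0$ gives $\psi\ge0$. The converse follows from $\psi\ge0$ and $(1-\lambda)^\kappa\le1-\kappa\lambda$. ∎

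We shall also use the following identity, valid for all $\beta,\mu>0$ with $T=1+\beta\mu$:
$$\frac\mu2\|x\|^2+\frac1{2\beta}\|x-y\|^2=\frac1{2\beta T}\|Tx-y\|^2+\frac\mu{2T}\|y\|^2.\tag{4}$$

## 3 The Optimal Factor and the Proximity Operator

### 3.1 Properties of the Factor

Write $T:=1+b$, and let $q_1(m,\tau)$ and $q_2(m,\tau)$ be the two entries of the maximum in (3). The lower bound uses a slightly enlarged exponent, so the next two lemmas allow $\kappa\in\,]0,2[$.

**Lemma 3.** *Let $\kappa\in\,]0,2[$ and $b>0$. There exist $m>0$ and $\tau,q\in\,]0,1[$ such that, with $\nu:=m+2$ and $\eta:=1-\tau$,*
$$\eta<\frac1\nu,\qquad q=q_1(m,\tau)=q_2(m,\tau),\qquad\frac{\nu^2\eta\tau}{m+\kappa}+\nu\eta^2+q(1+\nu b)=1.\tag{5}$$
*Every such triple satisfies $2\eta<\kappa$. If $\kappa\le1$, it also satisfies $m^2b<\kappa T$ and $mb<1$.*

*Proof.* For $m\ge0$, consider
$$\eta\mapsto\frac{\nu^2\eta(1-\eta)}{m+\kappa}+\nu\eta^2+\frac{1+m\nu\eta^2}{1+\nu b}-1 .$$
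This polynomial has degree at most two. It is negative at $0$, and it is positive at $1/\nu$ because $m+\kappa<\nu$. Hence it has exactly one root $\eta(m)$ in $]0,1/\nu[$, and by uniqueness this root is continuous in $m$.

Along the curve $\tau=1-\eta(m)$, we have $q_1=0<q_2$ at $m=0$, while $q_1\to T^{-\kappa}$ and $q_2\to0$ as $m\to\infty$. The intermediate value theorem gives (5), and clearly $0<q_1<1$.

If $\kappa>1$, then $2\eta<1<\kappa$. Let $\kappa\le1$. Then
$$(m+\kappa)q(1+\nu b)\ge\frac{m\tau(1+\nu b)}T=m\tau+\frac{m(m+1)\tau b}T .$$
Multiplying the last equation of (5) by $m+\kappa$, we obtain
$$\eta(\nu^2\tau-m)+m(m+1)\tau b/T\le\kappa .$$
Since $\nu\tau>m+1$, we have $\nu^2\tau-m>2$ and $(m+1)\tau>m$. Thus $2\eta+m^2b/T<\kappa$.

Finally, $q=q_1\ge m/(\nu T)$ and $(1+\nu b)^2\ge2\nu bT$. Therefore $2mb\le q(1+\nu b)^2=1+m\nu\eta^2<2$. ∎

To a solution of (5) we attach the numbers
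$$P:=\frac{2\eta\tau^{1-\kappa}}\kappa>0,\qquad\theta:=\frac{\nu-1}{\nu T}\in\,]0,1[,$$
and the functions of $t\ge0$
$$\omega(t):=Pt^\kappa+(t-1)^2,\qquad\Omega(t):=(1-q)(\theta t-1)^2+q\,\omega(t).$$
We also put $\omega_*:=\omega(\tau)$ and $\zeta(t):=\omega(\max\{t,\tau\})-\omega_*$.

**Lemma 4.** *For $\kappa\in\,]0,2[$ and every solution of (5), the following assertions hold:*

*(a) $q=\rho(\kappa,b)^2$ and $\Omega(T)=\omega_*<1$.*

*(b) $\zeta\ge0$, and $t^{-\kappa}\zeta(t)$ is nondecreasing on $]0,+\infty[$.*

*(c) For all $t\ge0$,*
$$\omega(t)-\zeta(t)\ge\omega_*,\qquad(1-q)(\theta t-1)^2+q\zeta(t)\ge(1-q)\omega_* .$$

*Proof.* (a) The choice of $P$ gives $\omega'(\tau)=0$. By Lemma 3, $\omega_*=2\eta\tau/\kappa+\eta^2<\tau+\eta^2<1$. From $q=q_1$ we get $\kappa qPT^\kappa=2m\eta\tau/(m+\kappa)$, so
$$\frac{\nu^2T}2\,\Omega'(T)=\frac{m\nu^2\eta\tau}{m+\kappa}-(m+1)+q\,(m+1+\nu^2Tb).$$
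Now $m+1+\nu^2Tb=(1+\nu b)^2+m(1+\nu b)$ and $q(1+\nu b)^2=1+m\nu\eta^2$. Hence the last equation of (5) gives $\Omega'(T)=0$.

Take any $\hat m>0$ and $\hat\tau\in\,]0,1]$. Put $\hat\nu:=\hat m+2$, $A:=\hat\nu(\hat m+\kappa)PT^\kappa$ and $B:=(1+\hat\nu b)^2$. Expanding the definitions gives
$$\begin{aligned}1+\hat\nu\big(\hat m\,\Omega(T)+T\,\Omega'(T)\big)&=q(A+B)+(1-q)(1-\hat\nu/\nu)^2,\\ 1+\hat\nu\hat m\,\omega(\hat\tau)&=q_1(\hat m,\hat\tau)A+q_2(\hat m,\hat\tau)B.\end{aligned}\tag{6}$$
At $(\hat m,\hat\tau)=(m,\tau)$ the right-hand sides agree, so $\Omega(T)=\omega_*$.

Let $f$ be either $\omega-\omega_*$ or $\Omega-\omega_*$. It has the form $f(t)=a_3t^\kappa+a_2t^2+a_1t+a_0$ with $a_2>0$ and $a_0=1-\omega_*>0$. Moreover, $f(t_0)=f'(t_0)=0$ at $t_0=\tau$ or $t_0=T$, respectively. The quadratic
$$t^{\kappa+1}\big(t^{-\kappa}f(t)\big)'=(2-\kappa)a_2t^2+(1-\kappa)a_1t-\kappa a_0$$
has exactly one positive root, which must be $t_0$. Thus $t^{-\kappa}f(t)$ decreases to $0$ on $]0,t_0]$ and increases afterwards. In particular,
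$$\omega\ge\omega_*\quad\text{and}\quad\Omega\ge\omega_*.\tag{7}$$
The second line of (6) is therefore at least the first, which gives $\max\{q_1(\hat m,\hat\tau),q_2(\hat m,\hat\tau)\}\ge q$. Equality holds at $(m,\tau)$, so $q=\rho^2$.

(b) This is the monotonicity just proved for $f=\omega-\omega_*$.

(c) The first inequality follows from (7). For $t\ge\tau$, the left-hand side of the second equals $\Omega(t)-q\omega_*$, so (7) applies again. On $[0,\tau]$ that left-hand side is decreasing, since $\zeta=0$ there and $\theta\tau<1$. ∎

**Proposition 5.** *For $\kappa\in\,]0,1]$ and $b>0$,*
$$1+\max\big\{2b,\sqrt{\kappa b/3}\big\}<\frac1\rho<1+3b+\sqrt{\kappa b}.$$

*Proof.* By continuity, there is $\hat m>0$ with $q_1(\hat m,1)=q_2(\hat m,1)$. Put $x:=(\hat m+2)b$. Then $1/\rho\ge1+x$ and $x(x+2)(x-2b)=\kappa b$. Clearly $x>2b$. If $x\le1$, the equation gives $3x^2>\kappa b$. If $x>1$, then $3x^2>x>\kappa b$.

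For the upper bound, $\rho^2=q_2(m,\tau)$ gives $1/\rho\le1+2b+mb$. By Lemma 3, $mb<\sqrt{\kappa bT}\le\sqrt{\kappa b}+b$. ∎

For example, let $\kappa=1$. If $\beta\gamma=1$, then $\rho\approx0.307$, whereas (2) is about $0.577$. If $\beta\gamma=0.01$, the two factors are about $0.923$ and $0.990$.

### 3.2 On the Proximity Operator

Throughout, proximal points are selected by an arbitrary Borel rule. For $m>0$, let $\pi_m$ be the distribution on $[0,1]$ with density $ms^{m-1}$. Let $\pi_0$ be the point mass at $0$.

**Proposition 6.** *Let $h$ be lsc and $(\kappa,\gamma)$-strongly quasar-convex on $K$ with respect to $\bar x$. Take any $\beta>0$, $m\ge0$, $\tau\in\,]0,1]$, $x\in K$ and $z\in\mathbb R^n$. Put $b:=\beta\mu$, $T:=1+b$, $\nu:=m+2$ and $c:=2\beta T\nu$. Draw $s\sim\pi_m$ and set*
$$y:=z+s\tau(x-z),\qquad x^+\in{\rm Prox}_{\beta h}(K,y),\qquad z^+:=\frac{z+\nu(Tx^+-y)}{1+\nu b}.$$
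*Then $\|x^+-\bar x\|\le\|y-\bar x\|/T$, and*
$$\begin{aligned}&\mathbb E\big[c(m+\kappa)\psi(x^+)+(1+\nu b)^2\|z^+-\bar x\|^2\big]\\&\qquad\le cm\Big(\frac\tau T\Big)^\kappa\psi(x)+\big(1+m\nu(1-\tau)^2\big)\|z-\bar x\|^2.\end{aligned}\tag{8}$$

*Proof.* The updates commute with translations, so we take $\bar x=0$. By Lemma 2, $F(u):=2\beta T\psi(u/T)$ is $\kappa$-subhomogeneous at $0$. By (4), the point $u:=Tx^+$ minimizes $F+\|\cdot-y\|^2$. Put $G:=y-u$.

The function $t\mapsto t^\kappa F(u)+\|tu-y\|^2$ attains its minimum over $]0,1]$ at $t=1$. Its derivative there is nonpositive, that is,
$$\kappa F(u)\le2\langle G,u\rangle.\tag{9}$$
(This is [2, Proposition 15] in the present variables.) Since $F\ge0$, we get $\|u\|\le\|y\|$, which is the first assertion.

Regard $y$ as a function of $s\in\mathbb R$, and let
$$\phi(s):=\min_v\{F(v)+\|v-y(s)\|^2\}=F(u)+\|G\|^2 .$$
Multiplying (9) by $\nu$ and rearranging gives
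$$\nu(m+\kappa)F(u)+\|z-\nu G\|^2\le\|z\|^2+\nu\big[m\phi(s)+2\langle G,y-z\rangle\big].\tag{10}$$
Since $z-\nu G=(1+\nu b)z^+$, the left-hand side is the random variable in (8). If $m=0$, the bracket vanishes and (8) follows.

Let $m>0$. The function $\phi(s)-\|y(s)\|^2$ is finite and concave on $\mathbb R$, so $\phi$ is Lipschitz on $[0,1]$. The quadratic $s'\mapsto F(u)+\|u-y(s')\|^2$ lies above $\phi$ and touches it at $s$. Hence, wherever $\phi$ is differentiable, $s\phi'(s)=2\langle G,y-z\rangle$ for every choice of $x^+$. The expectation of the bracket in (10) is therefore
$$\int_0^1ms^{m-1}\big(m\phi(s)+s\phi'(s)\big)\,ds=m\int_0^1\big(s^m\phi(s)\big)'\,ds=m\phi(1).$$
Taking $v=\tau x$ in the definition of $\phi(1)$ gives
$$\phi(1)\le2\beta T(\tau/T)^\kappa\psi(x)+(1-\tau)^2\|z\|^2,$$
and (8) follows. ∎

## 4 The Randomized Proximal Point Algorithm

Let $\{\beta_k\}_k$ be a given sequence with $\beta_k\ge\beta>0$. Put $b:=\beta\mu$, $T:=1+b$ and $b_k:=\beta_k\mu$. Fix a solution $(m,\tau,q)$ of (5), and let $k_0:=\lceil2m/\kappa\rceil$. Define
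$$(\bar m_k,\tau_k):=\begin{cases}(\kappa k/2,\,1)&\text{if }k<k_0,\\(m,\tau)&\text{if }k\ge k_0.\end{cases}$$
Let $m_k\in[0,\bar m_k]$ be the solution of
$$b_k(1+b_k)\,m_k(m_k+2)=b(1+b)\,\bar m_k(\bar m_k+2).\tag{11}$$
In particular, $m_k=\bar m_k$ when $\beta_k=\beta$.

> **Algorithm 1** (Randomized PPA for strongly quasar-convex functions)
>
> **Step 0.** Take $x^0\in K$. Set $z^0=x^0$ and $k=0$.
>
> **Step 1.** Draw $s_k\sim\pi_{m_k}$ independently of the past, and set $y^k=z^k+s_k\tau_k(x^k-z^k)$.
>
> **Step 2.** Compute $x^{k+1}\in{\rm Prox}_{\beta_kh}(K,y^k)$.
>
> **Step 3.** Set
> $$z^{k+1}=\frac{z^k+(m_k+2)\big((1+b_k)x^{k+1}-y^k\big)}{1+(m_k+2)b_k}.$$
> Increase $k$ by one and return to Step 1.

### 4.1 Convergence Analysis

**Theorem 7.** *Let $K$ be closed and convex. Let $h$ be lsc, finite on $K$, and $(\kappa,\gamma)$-strongly quasar-convex on $K$ with respect to $\bar x$. Let $\beta_k\ge\beta>0$ and $\rho=\rho(\kappa,\beta\mu)$. Then the sequences generated by Algorithm 1 satisfy:*

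*(a) $\big(\mathbb E\|z^k-\bar x\|^2\big)^{1/2}\le e^3\rho^{k-1}\|x^0-\bar x\|$ for all $k\ge0$.*

*(b) Almost surely, $\|z^k-\bar x\|=\mathcal O(\rho^k)$.*

*(c) The feasible iterates satisfy $\mathbb E\|x^k-\bar x\|^2=\mathcal O(\rho^{2k})$ and $\mathbb E\,h(x^k)-h(\bar x)=\mathcal O(\rho^{2k})$.*

*Proof.* Take $\bar x=0$. By the first assertion of Proposition 6 and by (9), $x^k$, $z^k$ and $\psi(x^k)$ are bounded random variables for each $k$. Let $\mathbb E_k$ denote expectation conditional on $s_0,\dots,s_{k-1}$. With $\bar\nu_k:=\bar m_k+2$, define
$$\begin{aligned}L_k&:=2\beta T\bar\nu_k\bar m_k(\tau_k/T)^\kappa\psi(x^k)+\big(1+\bar m_k\bar\nu_k(1-\tau_k)^2\big)\|z^k\|^2,\\U_{k+1}&:=2\beta T\bar\nu_k(\bar m_k+\kappa)\psi(x^{k+1})+(1+\bar\nu_kb)^2\|z^{k+1}\|^2.\end{aligned}$$
We claim that
$$\mathbb E_kU_{k+1}\le L_k.\tag{12}$$

If $\beta_k=\beta$, this is (8). In general, we compare the coefficients of (8) as its parameters pass from $(\beta,\bar m_k)$ to $(\beta_k,m_k)$. By (11), the product $cm$ is unchanged. The quantities $(\tau/T)^\kappa$ and $m\nu$ do not increase, and $c$ does not decrease. Nor does $\nu b$ decrease. This is clear if $\bar m_k=0$, and otherwise it follows from
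$$(\nu b)^2=(bTm\nu)\cdot\frac bT\cdot\frac\nu m .$$
So the coefficients on the left of (8) do not decrease, and those on the right do not increase. This proves (12).

For $1\le k\le k_0$ we have $\bar m_k\le\bar m_{k-1}+\kappa/2$, and hence
$$\bar m_k\bar\nu_k\le\bar\nu_{k-1}(\bar m_{k-1}+\kappa).\tag{13}$$
Thus $L_k\le U_k$ for $1\le k<k_0$. Since $L_0=\|x^0\|^2$, inequality (12) gives
$$\mathbb E\|z^k\|^2\le\mathbb E\,U_k\le\|x^0\|^2\qquad(1\le k\le k_0).\tag{14}$$

For $k\ge k_0$, put
$$\Phi_k:=\|z^k\|^2+\frac{2\beta T\nu(m+\kappa)}{(1+\nu b)^2}\,\psi(x^k).$$
Then $U_{k+1}=(1+\nu b)^2\Phi_{k+1}$, and (5) gives $L_k=q(1+\nu b)^2\Phi_k$. By (12) and Lemma 4(a),
$$\mathbb E_k\Phi_{k+1}\le\rho^2\Phi_k\qquad(k\ge k_0).\tag{15}$$
Moreover, by (13),
$$\Phi_{k_0}=\frac{L_{k_0}}{1+m\nu\eta^2}\le\|z^{k_0}\|^2+2\beta T\nu m\,\psi(x^{k_0})\le U_{k_0}.$$
Together with (14) and (15), this yields $\mathbb E\|z^k\|^2\le\rho^{2(k-k_0)}\|x^0\|^2$ for all $k\ge0$.

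(a) We have $\rho^2=q_1(m,\tau)$, $\tau>(m+1)/(m+2)$ and $mb<1$. Therefore
$$\rho^{-2m/\kappa}=(1+\kappa/m)^{m/\kappa}\,\tau^{-m}\,(1+b)^m\le e^3 .$$
Since $k_0\le2m/\kappa+1$, assertion (a) follows.

(b) By (15), $\{\rho^{-2k}\Phi_k\}_{k\ge k_0}$ is a nonnegative supermartingale. It is therefore almost surely bounded.

(c) For $k\ge k_0$, Proposition 6 gives $\|x^{k+1}\|\le s_k(\tau/T)\|x^k\|+\|z^k\|$. Also, $\mathbb Es_k^2\le m/(m+2)$. By independence and Minkowski's inequality,
$$\big(\mathbb E\|x^{k+1}\|^2\big)^{1/2}\le\sqrt{\frac m{m+2}}\,\frac\tau T\,\big(\mathbb E\|x^k\|^2\big)^{1/2}+\mathcal O(\rho^k).$$
The coefficient on the right is strictly smaller than $\sqrt{q_1(m,\tau)}=\rho$. Hence $\mathbb E\|x^k\|^2=\mathcal O(\rho^{2k})$. Finally, $\mathbb E\,\psi(x^k)=\mathcal O(\rho^{2k})$ by (15), and $h(x^k)-h(0)=\psi(x^k)+\frac\mu2\|x^k\|^2$. ∎

### 4.2 Complexity Analysis

Fix $\kappa$, $\gamma$ and $\beta$. Given any $y\in\mathbb R^n$, the *proximal oracle* returns the lexicographically smallest point $x\in{\rm Prox}_{\beta h}(y)$ together with $h(x)$.

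An *$N$-step method* makes queries $y^0,\dots,y^{N-1}$ and outputs a point $y^N$. Each $y^l$ is a measurable function of a random seed and of the earlier answers. The queries need not be bounded or lie in the span of earlier answers.

**Theorem 8.** *Let $N\ge1$ and $\varepsilon\in\,]0,1[$. For all sufficiently large $n$, the following holds. For every $N$-step method on $\mathbb R^n$, there is a locally Lipschitz, $(\kappa,\gamma)$-strongly quasar-convex function $h:\mathbb R^n\to\mathbb R$, whose minimizer satisfies $\|\bar x\|=1$ and $h(\bar x)=0$, such that*
$$\mathbb P\big(\|y^N-\bar x\|\ge(1-\varepsilon)\rho^N\big)\ge1-\varepsilon .$$

The proof is given in Section 5. Define the minimax error
$$\mathcal R_N:=\sup_n\ \inf_{\text{methods}}\ \sup_h\ \big(\mathbb E\|y^N-\bar x\|^2\big)^{1/2}.$$
Here the infimum is over $N$-step methods, and $h$ ranges over the lsc $(\kappa,\gamma)$-strongly quasar-convex functions on $\mathbb R^n$ with $\|\bar x\|\le1$.

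**Corollary 9.** *For all $N\ge1$, we have $\rho^N\le\mathcal R_N\le e^3\rho^{N-1}$. Consequently, for $\varepsilon\in\,]0,1[$, the least $N$ with $\mathcal R_N\le\varepsilon$ satisfies*
$$\frac{\ln(\varepsilon^{-1})}{\ln(\rho^{-1})}\le N\le\frac{\ln(\varepsilon^{-1})+3}{\ln(\rho^{-1})}+2 .$$

*Proof.* For the upper bound on $\mathcal R_N$, apply Theorem 7(a) with $x^0=0$ and $\beta_k\equiv\beta$. For the lower bound, let $\varepsilon\downarrow0$ in Theorem 8. The bounds on $N$ follow by taking logarithms. ∎

## 5 Worst-Case Functions

We construct a function whose proximity operator reveals at most one new coordinate of the minimizer per call. Slightly perturbed parameters leave room to make this function finite and its oracle stable.

Take $\alpha>0$ so small that $4\alpha\mu\le1$ and $\lambda:=\frac{\beta+\alpha}{\beta(1-\alpha\mu)}<2$. Set
$$\tilde\beta:=\beta+\alpha,\qquad\tilde\mu:=\frac\mu{1-\alpha\mu},\qquad\tilde b:=\tilde\beta\tilde\mu=\lambda b,\qquad\tilde\kappa:=\lambda\kappa\in\,]\kappa,2[ .$$
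When $(\kappa,b)$ is replaced by $(\tilde\kappa,\tilde b)$, the first entry in (3) is at least $q_1^{\lambda^2}$, by Bernoulli's inequality. The second is at least $q_2/\lambda^2$. Therefore
$$\rho(\tilde\kappa,\tilde b)\ge\min\{\rho^{\lambda^2},\rho/\lambda\},\tag{16}$$
and the right-hand side tends to $\rho=\rho(\kappa,b)$ as $\alpha\downarrow0$.

**In this section, $T,q,P,\theta,\omega,\Omega,\omega_*,\zeta$ are the objects of Subsection 3.1 for the pair $(\tilde\kappa,\tilde b)$.**

### 5.1 A Chain of Blocks

Put $D_i:=q^i$ for $0\le i\le N$, and $D_{N+1}:=0$. Define the unit vector $\delta\in\mathbb R^{N+1}$ by $\delta_i:=(D_{i-1}-D_i)^{1/2}$.

A *configuration* $\mathcal C$ is a partition of $\{1,\dots,N+1\}$ into blocks $[j,k]$ of consecutive integers, each with $j\le N$, together with a *level* $t\in[0,T]$ for each block. We write $j_*$ and $t_*$ for the first index and the level of the last block.

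A configuration determines a vector $u(\mathcal C)\in\mathbb R^{N+1}$. On a block $[j,k]$ of level $t$,
$$u_j:=\theta t\delta_j,\qquad u_i:=t\delta_i\quad(j<i\le k).$$
In particular, $\|u(\mathcal C)\|\le T$. Define
$$c_{jk}(t):=(D_j-D_k)Pt^{\tilde\kappa}+D_k\zeta(t),\qquad\Delta(t):=P\big(T^{\tilde\kappa-\kappa}t^\kappa-t^{\tilde\kappa}\big).$$
The function $\Delta$ is positive on $]0,T[$, vanishes at both endpoints, and has $\Delta'(T)<0$. For $\sigma\ge0$, the cost of $\mathcal C$ is
$$C_\sigma(\mathcal C):=\sum_{\text{blocks}}c_{jk}(t)+D_{j_*}\Delta(t_*)+\sigma j_*(t_*/T)^\kappa .$$
Let
$$F_\sigma(u):=\min\{C_\sigma(\mathcal C):u(\mathcal C)=u\},\qquad\min\emptyset:=+\infty .$$

The configurations form a finite union of compact sets, on which $u$ and $C_\sigma$ are continuous. Hence $F_\sigma$ is lsc and has compact domain. The three terms of $C_\sigma$ that involve the last block add up to a positive multiple of $t_*^\kappa$. By Lemma 4(b), multiplying all levels by $r\in\,]0,1]$ multiplies every other term by at most $r^{\tilde\kappa}\le r^\kappa$. Thus $F_\sigma$ is $\kappa$-subhomogeneous at $0$.

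For $w\in\mathbb R^{N+1}$, put
$$J_{\sigma,w}(\mathcal C):=C_\sigma(\mathcal C)+\|u(\mathcal C)-\delta-w\|^2 .$$
Given $l\in\{0,\dots,N-1\}$, define the *truncation* $\mathcal C^{l}$ as follows. Intersect the blocks of $\mathcal C$ with $[1,l]$, keeping their levels, and append the block $[l+1,N+1]$ at level $T$.

**Lemma 10.** *If $w_i=0$ for all $i>l$, then every configuration satisfies*
$$J_{0,w}(\mathcal C)\ge J_{0,w}(\mathcal C^l)+D_{j_*}\Delta(t_*).\tag{17}$$
*The inequality is strict if $t_*=0$.*

*Proof.* The vectors $u(\mathcal C)$ and $u(\mathcal C^l)$ agree in the first $l$ coordinates. Let $H$ be the sum of the squared errors in these coordinates and of the terms $c_{jk}$ for the blocks of $\mathcal C^l$ inside $[1,l]$. Since $l+1\le N$, Lemma 4(a) gives
$$J_{0,w}(\mathcal C^l)-H=\delta_{l+1}^2(\theta T-1)^2+D_{l+1}\omega(T)=D_l\,\Omega(T)=D_l\,\omega_* .$$

We now compute $J_{0,w}(\mathcal C)-H-D_{j_*}\Delta(t_*)$ block by block. A block $[j,k]$ of level $t$ with $j\le l<k$ contributes
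$$c_{jk}(t)-c_{jl}(t)+(D_l-D_k)(t-1)^2=(D_l-D_k)\big(\omega(t)-\zeta(t)\big).$$
A block with $j>l$ contributes
$$\big[\delta_j^2(\theta t-1)^2+D_j\zeta(t)\big]+(D_j-D_k)\big(\omega(t)-\zeta(t)\big).$$
Here $\delta_j^2=(1-q)q^{j-1}$ and $D_j=q^j$, because $j\le N$.

By Lemma 4(c), each index $i>l$ therefore contributes at least $\delta_i^2\omega_*$. These amounts add up to $D_l\omega_*$, which proves (17). If $t_*=0$, the index $N+1$ contributes $\delta_{N+1}^2>\delta_{N+1}^2\omega_*$, so the inequality is strict. ∎

A randomized query is only approximately orthogonal to the unknown coordinates. We therefore need a stable form of Lemma 10.

**Lemma 11.** *Let $\Lambda>0$. For all sufficiently small $\sigma>0$, the following holds. If $0\le l\le N-1$, $\|w\|\le\Lambda$ and $\sum_{i>l}w_i^2\le\sigma^4$, then every minimizer $\mathcal C$ of $J_{\sigma,w}$ has $t_*=T$ and $j_*\le l+1$. In particular, $u_i(\mathcal C)=T\delta_i$ for all $i>l+1$.*

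*Proof.* Suppose there are counterexamples $(\sigma_p,w^p,\mathcal C_p)$ with $\sigma_p\downarrow0$. Passing to a subsequence, we may assume that $l$ and the partition are fixed, that $w^p\to w$, and that the levels converge to those of a configuration $\mathcal C$. Then $w_i=0$ for $i>l$, and $\mathcal C$ minimizes $J_{0,w}$ by continuity. By Lemma 10, its last level is $T$.

Let $\mathcal C(t)$ be $\mathcal C$ with its last level changed to $t\in[0,T]$. By (17) and minimality,
$$J_{0,w}(\mathcal C(t))\ge J_{0,w}(\mathcal C(T))+D_{j_*}\Delta(t).$$
Hence the derivative of $J_{0,w}$ with respect to the last level is at most $D_{j_*}\Delta'(T)<0$ at $\mathcal C$. This derivative is jointly continuous in $(\sigma,w,t_*)$ for $t_*>0$. It is therefore negative for $J_{\sigma_p,w^p}$ at $\mathcal C_p$ when $p$ is large. By minimality, the last level of $\mathcal C_p$ equals $T$.

Since $\mathcal C_p$ is a counterexample, it follows that $j_*\ge l+2$. Let $\hat w^p$ be $w^p$ with its coordinates $i>l$ set to zero. Applying (17) to $\hat w^p$, we obtain
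$$\begin{aligned}J_{\sigma_p,w^p}(\mathcal C_p)-J_{\sigma_p,w^p}(\mathcal C_p^l)&\ge\sigma_p(j_*-l-1)-2\big\langle u(\mathcal C_p)-u(\mathcal C^l_p),\,w^p-\hat w^p\big\rangle\\&\ge\sigma_p-4T\sigma_p^2 .\end{aligned}$$
This is positive for large $p$, contradicting minimality. ∎

### 5.2 A Finite Function on the Whole Space

Let $V$ be an $n\times(N+1)$ matrix whose columns $v_1,\dots,v_{N+1}$ are distinct coordinate vectors. Put $\bar x:=-V\delta$, so that $\|\bar x\|=1$. Define $g:=+\infty$ outside the range of $V$, and
$$g(V\xi):=\frac{\tilde\mu}2\|\xi+\delta\|^2+\frac{F_\sigma(T(\xi+\delta))}{2\tilde\beta T}\qquad(\xi\in\mathbb R^{N+1}).$$
Finally, set
$$Q(x):=\frac{213+3\|x\|^2}{8\alpha},\qquad h:=\min\{M_\alpha g,\ Q\}.\tag{18}$$
The envelope makes $h$ finite. The quadratic $Q$ prevents distant queries from revealing $V$.

**Lemma 12.** *The function $h$ in (18) is finite, locally Lipschitz and $(\kappa,\gamma)$-strongly quasar-convex on $\mathbb R^n$ with respect to $\bar x$. Moreover, $h(\bar x)=0$.*

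*Proof.* The function $g$ is proper, lsc and nonnegative, with compact domain. Hence $M_\alpha g$ and $h$ are finite and locally Lipschitz.

The function $\psi_g:=g-\frac{\tilde\mu}2\|\cdot-\bar x\|^2$ is $\kappa$-subhomogeneous at $\bar x$. Put $S:=1+\alpha\tilde\mu$, so that $\tilde\mu/S=\mu$. By (4),
$$M_\alpha g(\bar x+x)-\frac\mu2\|x\|^2=\min_v\Big\{\psi_g(\bar x+v)+\frac{\|Sv-x\|^2}{2\alpha S}\Big\}.$$
Scaling $v$ together with $x$ shows that this function of $x$ is $\kappa$-subhomogeneous at $0$.

Fix a unit vector $d$, and put $a:=\langle\bar x,d\rangle\in[-1,1]$. For $r>0$, let
$$f_1(r):=r^{-\kappa}\big(M_\alpha g(\bar x+rd)-\tfrac\mu2r^2\big),\qquad f_2(r):=r^{-\kappa}\big(Q(\bar x+rd)-\tfrac\mu2r^2\big).$$
We have just shown that $f_1$ is nonnegative and nondecreasing. For $r\le12$, using $g(\bar x)=0$,
$$8\alpha Q(\bar x+rd)=216+6ar+3r^2\ge4r^2\ge8\alpha M_\alpha g(\bar x+rd).$$
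So $f_2\ge f_1$ on $]0,12]$. For $r\ge12$,
$$8\alpha r^{\kappa+1}f_2'(r)=(2-\kappa)(3-4\alpha\mu)r^2+6(1-\kappa)ar-216\kappa\ge2r^2-6r-216\ge0 .$$
Thus $\min\{f_1,f_2\}$ is nonnegative and nondecreasing on $]0,+\infty[$. Since $h(\bar x)=0$, Lemma 2 applies. ∎

### 5.3 Proof of Theorem 8

By (16), we can choose $\alpha$ so small that $\delta_{N+1}=\rho(\tilde\kappa,\tilde b)^N>(1-\varepsilon)\rho^N$.

*The oracle.* Minimizing jointly over the two variables of the iterated envelope gives
$$M_\beta M_\alpha g=M_{\tilde\beta}g,\qquad{\rm Prox}_{\beta M_\alpha g}(y)=\frac{\alpha y+\beta\,{\rm Prox}_{\tilde\beta g}(y)}{\alpha+\beta}.$$
Hence $M_\beta h=\min\{M_{\tilde\beta}g,M_\beta Q\}$, and ${\rm Prox}_{\beta h}(y)$ is the union of the proximal sets of the branches that attain this minimum. The answer to a query $y$ is therefore determined by $y$, $M_{\tilde\beta}g(y)$ and ${\rm Prox}_{\tilde\beta g}(y)$.

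The domain of $g$ lies in the ball of radius $2$ about the origin. So, for $\|y\|\ge2$,
$$M_{\tilde\beta}g(y)\ge\frac{(\|y\|-2)^2}{2\beta+2\alpha},\qquad M_\beta Q(y)=\frac{213}{8\alpha}+\frac{\|y\|^2}{2\beta+8\alpha/3}.$$
Thus there is $\Lambda\ge2$, depending only on $\alpha$ and $\beta$, such that $M_\beta Q(y)<M_{\tilde\beta}g(y)$ whenever $\|y\|>\Lambda$. Choose $\sigma>0$ so small that Lemma 11 applies with this $\Lambda$ and that $\delta_{N+1}-\sigma^2\ge(1-\varepsilon)\rho^N$. None of these choices depends on $n$, $V$ or the method.

*One coordinate per query.* Call $y$ *$l$-regular* if
$$\|y\|>\Lambda\qquad\text{or}\qquad\sum_{i>l}\langle y,v_i\rangle^2\le\sigma^4 .$$
For $0\le l\le N-1$, let $g_l$ equal $g$ on ${\rm span}\{v_1,\dots,v_{l+1}\}$ and $+\infty$ elsewhere. It is proper, as the configuration with a single block at level $T$ shows. The function $h_l:=\min\{M_\alpha g_l,Q\}$ depends on $V$ only through $v_1,\dots,v_{l+1}$.

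We claim that the oracles of $h$ and $h_l$ agree at every $l$-regular point $y$. If $\|y\|>\Lambda$, both answer according to $Q$, because $g_l\ge g$.

Otherwise, let $V\xi\in{\rm Prox}_{\tilde\beta g}(y)$ and $w:=V^\top y$. By (4), the point $T(\xi+\delta)$ minimizes $F_\sigma+\|\cdot-\delta-w\|^2$. It thus equals $u(\mathcal C)$ for a minimizer $\mathcal C$ of $J_{\sigma,w}$. Lemma 11 gives $\xi_i=0$ for $i>l+1$. Hence $g$ and $g_l$ have the same proximal set and the same envelope value at $y$. This proves the claim.

*The random embedding.* Draw $V$ uniformly at random, independently of the seed. Run the method, but answer its query of index $l$ with the oracle of $h_l$. Let $\hat y^0,\dots,\hat y^N$ be the resulting points.

The point $\hat y^l$ depends only on the seed and on $v_1,\dots,v_l$. Conditional on these, each $v_i$ with $i>l$ is uniform over $n-l$ coordinate vectors. The conditional mean of $\langle\hat y^l,v_i\rangle^2$ is therefore at most $\|\hat y^l\|^2/(n-N)$. By Markov's inequality and a union bound,
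$$\mathbb P\big(\hat y^l\text{ is not }l\text{-regular for some }l\le N\big)\le\frac{(N+1)^2\Lambda^2}{(n-N)\sigma^4}.$$
This is at most $\varepsilon$ for all sufficiently large $n$.

Outside this event, the claim and induction on $l$ show that the run on $h$ has $y^l=\hat y^l$ for all $l\le N$. If $\|y^N\|>\Lambda$, then $\|y^N-\bar x\|>1$. Otherwise,
$$\|y^N-\bar x\|\ge\langle y^N-\bar x,v_{N+1}\rangle\ge\delta_{N+1}-\sigma^2\ge(1-\varepsilon)\rho^N .$$
The required bound thus holds with probability at least $1-\varepsilon$ over $V$ and the seed. By averaging, it holds with at least this probability for some fixed $V$. Lemma 12 shows that the corresponding $h$ has the stated properties. ∎

## 6 Conclusions

The number $\rho$ in (3) is the optimal dimension-free linear factor for minimizing strongly quasar-convex functions through ${\rm Prox}_{\beta h}$. It is attained under the hypotheses of [2, Theorem 18], with one subproblem per iteration. Neither local Lipschitz continuity nor access to the values of $h$ at the proximal points improves it.

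Unlike PPA, Algorithm 1 needs admissible values of $\kappa$ and $\gamma$, and its guarantees are probabilistic. The lower bound concerns a fixed proximal parameter and large dimension. We have not determined the exact factor for deterministic methods, or for methods that choose each proximal parameter freely in $]0,\beta]$.

## References

1. M. Ahookhosh, J. M. M. de Brito, A. Kabgani, F. Lara, J. Yuan, Quasar-convex optimization: fundamental properties and high-order proximal-point methods, arXiv:2604.26735.
2. J. M. M. de Brito, F. Lara, D. Liu, Extending linear convergence of the proximal point algorithm: the quasar-convex case, arXiv:2509.04375.
3. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).
4. Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, *J. Complexity* 68 (2022).
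5. M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, A. Taylor, A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip, *NeurIPS* (2021).
6. C. Guille-Escuret, A. Ibrahim, B. Goujaud, I. Mitliagkas, Gradient descent is optimal under lower restricted secant inequality and upper error bound, arXiv:2203.00342.
7. O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.* 2 (1992).
8. O. Hinder, A. Sidford, N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *COLT* (2020).
9. A. Kabgani, F. Lara, M. Ahookhosh, Robust learning meets quasar-convex optimization: inexact high-order proximal-point methods, arXiv:2605.08474.
10. A. Khademi, F. Lara, Weakly quasar-convex optimization, arXiv:2610.10927.
11. P. Q. Khanh, F. Lara, Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity, arXiv:2510.24981.
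12. D. Martínez-Rubio, Smooth quasar-convex optimization with constraints, arXiv:2510.01943.
13. J. F. Matos Ascona, D. Rodrigues Souza, J. del C. Huaccha Neyra, L. Santa Cruz Calderón, Exact moduli and optimal constants for quasar-convex functions, arXiv:2612.46952.
14. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *ICML* (2022).
15. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976).
16. A. Taylor, Y. Drori, An optimal gradient method for smooth strongly convex minimization, *Math. Program.* 199 (2023).
17. J.-K. Wang, A. Wibisono, Continuized acceleration for quasar convex functions in non-convex optimization, arXiv:2302.07851.
18. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS* (2016).
19. Q. Zhang, A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, *ICML* (2024).
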